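# Computing All Least Quantile of Squares Estimators in Time $O(n^{d+1-\delta})$

Claude

*Autonomous unpublished manuscript*

## Abstract

The least quantile of squares (LQS) estimator fits a hyperplane to the best $h$ of $n$ points. In $d$ dimensions, one value of $h$ costs expected time $O(n^d)$, so all values together cost $O(n^{d+1})$. We ask whether the additional factor $n$ is necessary, and we show that the answer depends on the intercept. For every fixed $d\ge2$, a Las Vegas algorithm computes the exact LQS hyperplanes for all $h$ in expected time $O(n^{d+1-\delta})$, where $\delta>0$ is a very small constant depending on $d$. For regression with $d$ parameters and no intercept, the same task cannot be solved in time $O(n^{d+1-\varepsilon})$ for any $\varepsilon>0$, unless the randomized Strong Exponential Time Hypothesis fails.

**Keywords:** Robust statistics, computational geometry, least quantile of squares, fine-grained complexity.

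## 1 Introduction

A robust regression method has to decide how many observations to trust. The least median of squares (LMS) estimator of Rousseeuw [19] trusts about half of them. Its generalization LQS trusts $h$ of them, where $h$ is supplied by the user. If $h$ is too large, outliers enter the fit, and if it is too small, good data are wasted. Since the number of outliers is rarely known, one would like to see the fits for all $h$ before choosing.

Let $P_q=(x_q,y_q)\in\mathbb R^{d-1}\times\mathbb R$, $q=1,\dots,n$, be points, with repetitions allowed. For a *slope* $a\in\mathbb R^{d-1}$ put
$$z_q(a)=y_q-\langle a,x_q\rangle .$$
The residual of $P_q$ with respect to the hyperplane with slope $a$ and intercept $a_d$ is $z_q(a)-a_d$.

**Definition 1.1 (statistical point of view)** *For every $h=1,\dots,n$, find a hyperplane that minimizes the $h$-th smallest absolute residual. The minimum is denoted by $r_h$, and $(r_1,\dots,r_n)$ is the LQS profile.*

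A *hyperstrip* is a triple $(a,u,l)$ with $l\le u$, and its *width* is $u-l$. The point $P_q$ is *above* it if $z_q(a)>u$ and *below* it if $z_q(a)<l$. We solve a slightly more general problem.

**Definition 1.2 (computational point of view)** *For all $i,j\ge0$ with $i+j<n$, find a narrowest hyperstrip with at most $i$ points above it and at most $j$ points below it.*

The narrowest of these hyperstrips with $i+j=n-h$ has width $2r_h$, and its middle hyperplane is an LQS fit.

Stromberg [20] obtains the estimators for a whole range of $h$ in time $O(n^{d+2}\log n)$ and uses them to study the stability of LMS. Lee, Meer and Park [17] compare fits for different $h$ in order to segment range images. The faster exact algorithms treat a single $h$. Edelsbrunner and Souvaine [11] need time $O(n^2)$ in the plane, Erickson, Har-Peled and Mount [12] need $O(n^d\log n)$, and Bernholt [4] needs expected time $O(n^d)$.

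Bernholt maps the points to $2n$ hyperplanes in $\mathbb R^{d+1}$, where the estimator becomes a lowest point on level $n+h$. The profile thus asks for a lowest point on each of these levels. It can be found in time $O(n^{d+1})$, by $n$ runs of his algorithm or by traversing the arrangement. We know of no earlier polynomial improvement on this bound for any $d\ge2$.

Known lower bounds do not reach $n^{d+1}$. For a single $h$, Erickson et al. [12] derive the bound $\Omega(n^d)$ from the affine degeneracy conjecture. Fischer [13] bases quadratic bounds for related planar problems on the detection of arithmetic progressions. For $d=1$ the profile is a consecutive subsums problem, which is equivalent to $(\min,+)$-convolution [9]. That problem was recently solved in truly subquadratic time by Alman and Vassilevska Williams [2]. For $d\ge2$ one also has to optimize over the slope, and the comparisons are no longer linear in the input.

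We prove two results for fixed $d$.

- For $d\ge2$, both problems above can be solved exactly in expected time $O(n^{d+1-\delta})$ for some $\delta=\delta(d)>0$. No general position is assumed (Theorem 2.1).
- If the model has $d$ parameters but no intercept, the exponent $d+1$ is optimal under the randomized Strong Exponential Time Hypothesis, SETH (Theorem 6.1).

Under this hypothesis, a constant column in the design matrix therefore makes the profile polynomially easier.

The algorithm uses the theorem of [2] on selected entries of a thin matrix product. The way we pass from minima to counting follows the reductions for real $(\min,+)$-products in [6, 2], and Chan [5] already combined range searching with matrix multiplication. The main work is to uncover a matrix product in the arrangement. For this we use Guth's polynomial partitions [14], computed by sampling as in [1]. The lower bound uses Chinese remaindering, which Chen [8] applied to SETH lower bounds in low dimension.

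Section 2 gives the main procedure, whose parts are developed in Sections 3, 4 and 5. Section 6 contains the lower bound.

## 2 Main Procedure

We assume that $x_1,\dots,x_n$ affinely span $\mathbb R^{d-1}$. Otherwise a coordinate can be dropped, and traversing the arrangement takes time $O(n^d)$.

It suffices to consider hyperstrips determined by a set $F$ of $s$ points on the upper boundary and a set $G$ of $t$ points on the lower boundary, where $s+t=d+1$ (Lemma 3.1). We call them *candidates* of type $(s,t)$. We maintain a table whose entry $(i,j)$ is the narrowest candidate found so far with exactly $i$ points above and $j$ points below. Once all candidates are accounted for, prefix minima in this table solve Definition 1.2 in time $O(n^2)$.

There can be $\Theta(n^{d+1})$ candidates, so we cannot inspect them all. The intercept helps in the following way. If the slope is known, the number of points above depends only on $F$, and the number below depends only on $G$. On a small region of slopes, most sets $F$ can therefore be labelled with rows of the table and most sets $G$ with columns.

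Each of the $d$ types is handled in two steps, with parameters $\varepsilon>0$ and $1\le T\le n$.

1. Procedure SplitSlopes (Lemma 4.1) evaluates some candidates directly. It represents all others by pairs of labelled *items*, which are arranged in $m=O(n^{d-1+\varepsilon}T^{d-1})$ groups of at most $N=\Theta(n^{1+2\varepsilon})$ items each. Its expected time is $O(n^{d+1+3\varepsilon}/T+n^{d+4\varepsilon}T^{d-1})$.
2. Procedure MatchItems (Lemma 5.4) finds, for each pair of labels, the best pair of items from a common group. Its expected time is $O(mN^{2-\lambda}+N^{5/2})$. The constant $\lambda\in(0,1/6]$ depends only on $d$, and in particular not on $\varepsilon$.

Choose $T=n^{\lambda/d}$ and $\varepsilon=\lambda/(10d)$. Then
$$mN^{2-\lambda}=O\big(n^{d+1-\lambda+5\varepsilon}\,T^{d-1}\big)=O\big(n^{d+1-\lambda/(2d)}\big),$$
and all other terms obey the same bound. With $\delta=\lambda/(2d)$ we obtain:

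**Theorem 2.1** *For every fixed $d\ge2$ there is a $\delta>0$ such that the problems of Definitions 1.1 and 1.2 can be solved exactly by a Las Vegas algorithm in expected time $O(n^{d+1-\delta})$ on the real RAM. If the coordinates are fractions of $O(\log n)$-bit integers, the same bound holds on the word RAM.*

The last statement holds because the algorithm accesses the coordinates only through signs of polynomials of constant degree in constantly many of them.

## 3 Transformation of the Input

Let $F,G\subseteq\{1,\dots,n\}$ be nonempty with $|F|=s$, $|G|=t$ and $s+t=d+1$. The two sets may overlap. Write $p=\min F$ and $p'=\min G$. The pair $(F,G)$ is *regular* if the $d-1$ equations
$$z_q(a)=z_p(a)\quad(q\in F\setminus\{p\}),\qquad z_q(a)=z_{p'}(a)\quad(q\in G\setminus\{p'\})$$
have a unique solution $a$. In that case put $w(F,G)=z_p(a)-z_{p'}(a)$. A regular pair with $w(F,G)\ge0$ is a *candidate*, and we identify it with the hyperstrip $(a,z_p(a),z_{p'}(a))$.

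**Lemma 3.1** *For all $i,j$ with $i+j<n$, some candidate is an optimal solution in Definition 1.2.*

**Proof:** In the space of triples $(a,u,l)$, consider the arrangement of the $2n$ hyperplanes $u=z_q(a)$ and $l=z_q(a)$. Their normals span $\mathbb R^{d+1}$, so every closed face is a pointed polyhedron.

Take a feasible hyperstrip and the smallest closed face containing it. Every inequality $z_q(a)\le u$ or $z_q(a)\ge l$ that holds for this hyperstrip holds on the whole face. As $i+j<n$, both inequalities hold for some $q$. Hence every point of the face is a feasible hyperstrip, and $u-l\ge 0$ attains its minimum over the face at a vertex.

This vertex lies on $d+1$ hyperplanes with independent normals. Both kinds occur among them, since one kind does not involve $l$ and the other does not involve $u$. They define $F$ and $G$. □

Halfspace range counting in $\mathbb R^d$ takes time $O(\log n)$ after $O(n^{d+\varepsilon})$ preprocessing [7]. So in time $O(\log n)$ we can test whether a given pair is a candidate, count the points above and below it, and update the table. We call this *direct evaluation*.

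From now on the type $(s,t)$ is fixed. We discard each $F$ or $G$ whose points $x_q$ are affinely dependent, because it belongs to no regular pair. With the remaining sets we associate the flats
$$U_F=\{a: z_q(a)=z_p(a)+\zeta_{F,q}\ \text{ for all } q\in F\setminus\{p\}\},$$
$$V_G=\{a: z_q(a)=z_{p'}(a)+\zeta'_{G,q}\ \text{ for all } q\in G\setminus\{p'\}\}.$$
They have dimensions $d-s$ and $d-t$. The numbers $\zeta_{F,q}$ and $\zeta'_{G,q}$ are perturbation parameters, and every flat has its own. With one more parameter $\eta$ we define
$$\mathrm{up}_F(a)=|\{q:z_q(a)>z_p(a)+\eta\}|,\qquad \mathrm{down}_G(a)=|\{q:z_q(a)<z_{p'}(a)-\eta\}|,$$
$$U_{F,q}=\{a\in U_F:z_q(a)=z_p(a)+\eta\},\qquad V_{G,q}=\{a\in V_G:z_q(a)=z_{p'}(a)-\eta\}.$$

The parameters are treated symbolically [10]. They are positive infinitesimals in a fixed order, with $\eta$ the largest, and the sign of a polynomial in them is that of its dominant term. For a given input, only finitely many polynomials can ever be tested. So there are real values of the parameters that are algebraically independent over the input and give all these polynomials their symbolic signs. In the analysis we use such values.

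**Lemma 3.2**

1. *For a regular pair, $U_F\cap V_G$ is a single point $\tilde a(F,G)$. Its coordinates are algebraically independent over the field generated by the input and the parameters of all other flats $U_{F'}$ and $V_{G'}$.*
2. *A candidate $(F,G)$ has exactly $\mathrm{up}_F(\tilde a(F,G))$ points above it and $\mathrm{down}_G(\tilde a(F,G))$ points below it.*
3. *Each $U_{F,q}$ is empty or a flat of dimension $d-s-1$. The function $\mathrm{up}_F$ is constant on every connected subset of $U_F$ that avoids all $U_{F,q}$. The analogous statements hold for $G$.*

**Proof:** The point $\tilde a(F,G)$ is the image of the $d-1$ parameters of $U_F$ and $V_G$ under an invertible affine map defined over the input field. This gives 1.

At this point, $z_q-z_p$ differs from its value at the unperturbed solution by much less than $\eta$. So it exceeds $\eta$ exactly if the unperturbed value is positive. The same argument applies to the lower boundary, which gives 2.

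If $z_q-z_p$ is constant on $U_F$, the constant lies in the field generated by the input and the $\zeta_{F,\cdot}$, so it is not $\eta$. Hence $U_{F,q}$ is never all of $U_F$. The rest of 3 follows by continuity. □

We call a semialgebraic set *simple* if it is defined by a first-order formula of constant length whose constants are input coordinates and perturbation parameters. A point or a polynomial is simple if its coordinates or coefficients are defined in this way. We use the following standard facts [3].

- A first-order question of constant length about simple sets reduces to constantly many sign tests.
- The connected components of a simple set are simple. They can be found in constant time, and so can a simple point of a nonempty simple set. For families of bounded complexity, lying in a common component is a first-order relation.
- For $k$ simple polynomials of constant degree in $e$ variables, a cylindrical algebraic decomposition (CAD) splits $\mathbb R^e$ into connected simple cells on which all of them have constant sign. The number of cells and the time are $O(k^{c(e)})$. The exponent $c(e)$ does not depend on the degrees.

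These constructions will be nested only to constant depth. Constant factors may depend on $\varepsilon$.

An *upper item* is a pair $\alpha=(F,\varphi)$, where $\varphi\subseteq U_F$ is a nonempty simple set on which $\mathrm{up}_F$ is constant. This constant is the *label* of $\alpha$. A *lower item* $\beta=(G,\psi)$ is defined in the same way with $V_G$ and $\mathrm{down}_G$. Put
$$f(\alpha,\beta)=\begin{cases}w(F,G)&\text{if $(F,G)$ is a candidate and }\tilde a(F,G)\in\varphi\cap\psi,\\ \infty&\text{otherwise.}\end{cases}$$
In the first case we say that $(\alpha,\beta)$ *represents* $(F,G)$. By Lemma 3.2, the two labels are then the correct position of this candidate in the table.

## 4 Procedure SplitSlopes

A *cell* of a nonzero polynomial on $\mathbb R^{d-1}$ is a connected component of the complement of its zero set. We need two facts, with constants depending only on $d$.

- For every finite set $\Gamma$ of $e$-dimensional flats and every $D\ge1$, there is a nonzero polynomial of degree at most $D$ each of whose cells meets $O(D^{e-(d-1)}|\Gamma|)$ flats of $\Gamma$ (Guth [14]).
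- An $e$-dimensional flat meets $O(D^e)$ cells of a polynomial of degree at most $2D$ (Warren [21]).

Let $D$ be a large constant, and let $A$ and $B$ be lists of flats $U_F$ and $V_G$. We *split* $(A,B)$ as follows.

The sets of flats that meet a cell of a polynomial of degree at most $D$ form a semialgebraic family of bounded complexity, and hence of bounded VC-dimension [18]. So a random subset of $A$ of constant size is a $D^{-d}$-approximation for this family with probability at least $3/4$ [15]. If $A$ is short, we take all of it. The polynomials that satisfy Guth's conclusion for the sample form a nonempty simple set, and we pick a simple one. We do the same for $B$ and multiply the two polynomials.

With probability at least $1/2$, every cell of the product meets at most
$$CD^{1-s}|A|\ \text{ flats of }A\qquad\text{and}\qquad CD^{1-t}|B|\ \text{ flats of }B,\tag{1}$$
where $C$ depends only on $d$. We check (1) and repeat if it fails. The expected time is $O(1+|A|+|B|)$. We take $C\geq 1$ so large that an $e$-dimensional flat meets at most $CD^e$ cells.

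The procedure builds a tree of depth $J=\lceil\log_D(nT)\rceil$. The root receives all flats $U_F$ and $V_G$. An inner node $\nu$ splits its lists $(A_\nu,B_\nu)$ and gets one child for each cell. The child receives the flats from these lists that meet the cell. The flats $U_{F,q}$ and $V_{G,q}$ are passed down by the same rule, but take no part in the splitting. Let $R_\nu$ be the intersection of the cells on the path to $\nu$. Pairs are handled in three ways.

(a) At an inner node $\nu$, we evaluate directly all pairs from $A_\nu\times B_\nu$ in which at least one flat belongs to the samples that define the polynomial of $\nu$.

(b) At a leaf $\nu$, a flat $U_F\in A_\nu$ is *cut* if some $U_{F,q}$ has also reached $\nu$. Cut flats of $B_\nu$ are defined analogously. We evaluate directly all pairs from $A_\nu\times B_\nu$ in which at least one flat is cut.

(c) For each uncut $U_F\in A_\nu$ at a leaf, we compute a CAD for the $J$ polynomials on the path and the equations of $U_F$. The set $U_F\cap R_\nu$ is a union of cells $\varphi$ of this CAD. It avoids all $U_{F,q}$, so each $(F,\varphi)$ is an upper item by Lemma 3.2. One range counting query at a point of $\varphi$ gives its label. Lower items are formed in the same way. The items of a leaf form one *group*.

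**Lemma 4.1** *Let $\varepsilon>0$ be fixed and $1\le T\le n$. For a suitable constant $D$, SplitSlopes runs in expected time $O(n^{d+1+3\varepsilon}/T+n^{d+4\varepsilon}T^{d-1})$. It outputs $O(n^{d-1+\varepsilon}T^{d-1})$ groups of $O(n^{1+2\varepsilon})$ items each. Every candidate of type $(s,t)$ is evaluated directly or is represented by two items of the same group.*

**Proof:** Consider a candidate $(F,G)$ that is not evaluated directly, and let $\tilde a=\tilde a(F,G)$. Suppose that both its flats have reached an inner node $\nu$. By (a), neither of them is in the samples. The coefficients of the polynomial of $\nu$ are algebraic over the input and the parameters of the sampled flats. By Lemma 3.2, this polynomial does not vanish at $\tilde a$. So $\tilde a$ lies in one of its cells, and both flats reach the corresponding child. By induction they reach a leaf $\nu$ with $\tilde a\in R_\nu$. Neither is cut there, by (b). Thus (c) creates items $(F,\varphi)$ and $(G,\psi)$ with $\tilde a\in\varphi\cap\psi$.

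For the bounds, choose $D$ so large that $C^J=O(n^\varepsilon)$, and note that $nT\le D^J=O(nT)$. At depth $j$ there are at most $(CD^{d-1})^j$ nodes, and by (1) they satisfy
$$|A_\nu|\le n^s(CD^{1-s})^j,\qquad |B_\nu|\le n^t(CD^{1-t})^j .$$
So there are $O(n^{d-1+\varepsilon}T^{d-1})$ leaves, and at each of them
$$|A_\nu|=O(n^{1+\varepsilon}T^{1-s}),\qquad |B_\nu|=O(n^{1+\varepsilon}T^{1-t}).\tag{2}$$
The lists at any one depth have total length $O(n^{d+2\varepsilon}T^{d-1})$. Up to a polylogarithmic factor, this bounds the cost of splitting, of (a) and of (c). Each flat at a leaf yields polylogarithmically many items, so (2) gives the group size.

If $s=d$, all $U_{F,q}$ are empty. Otherwise, each of them reaches at most $(CD^{d-s-1})^j$ nodes of depth $j$. At any one depth they therefore occur
$$O\big(n^{s+1}\,n^{\varepsilon}(nT)^{d-s-1}\big)=O\big(n^{d+\varepsilon}T^{d-s-1}\big)$$
times in total. This bounds the cost per depth of passing them down, and also the number of cut flats $U_F$ summed over all leaves. By (2), the number of pairs evaluated for these cut flats is
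$$O\big(n^{d+\varepsilon}T^{d-s-1}\cdot n^{1+\varepsilon}T^{1-t}\big)=O\big(n^{d+1+2\varepsilon}/T\big),$$
because $s+t=d+1$. The flats $V_G$ are symmetric, and each evaluation costs $O(\log n)$. □

## 5 Procedure MatchItems

Trying all pairs of items in each group would cost $mN^2$, which exceeds $n^{d+1}$. The saving comes from the following result.

**Theorem 5.1 (Alman and Vassilevska Williams [2, Theorem 1])** *For every $\kappa>0$ there is a $\gamma_0>0$ with the following property. Let $X\in\{0,1\}^{N\times E}$ and $Y\in\{0,1\}^{E\times N}$ with $E\le N^{0.1}$. Then any given set of at most $N^2/E^{\kappa}$ entries of the integer product $XY$ can be computed in time $O(N^2/E^{\gamma_0})$.*

To apply it, we express geometric tests as thin products, apart from a few known positions. This is the usual construction of a cutting.

**Lemma 5.2** *For every $e$ there is an integer $c\geq1$ with the following property. Let $S_1,\dots,S_N\subseteq\mathbb R^e$ be simple sets, let $\xi_1,\dots,\xi_N$ be simple points, and let $\rho\le N$ exceed a suitable constant. In expected time $O(N\rho^c+N^2/\rho)$ one can compute $0/1$ matrices $X,Y$ with inner dimension at most $\rho^c$, and a list of at most $N^2/\rho$ exceptional positions. At every other position $(x,y)$, the entry of $XY$ is $1$ if $\xi_y\in S_x$ and $0$ otherwise.*

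**Proof:** Draw $O(\rho\log\rho)$ of the sets at random, and compute a CAD for the polynomials in their quantifier-free descriptions. It has at most $\rho^c$ cells, where $c$ depends only on $e$.

A set *crosses* a cell if it neither contains nor misses it. No sampled set crosses a cell, and the cells have bounded complexity. By the $\varepsilon$-net theorem [15], with probability at least $1/2$ every cell is crossed by at most $N/\rho$ sets. We check this and repeat if necessary.

For each cell $\tau$, let $X[x,\tau]=1$ if $\tau\subseteq S_x$, and let $Y[\tau,y]=1$ if $\xi_y\in\tau$. All other entries are $0$. The position $(x,y)$ is exceptional if $S_x$ crosses the cell containing $\xi_y$. □

The *key* of $F$ consists of the coordinates of its points and the parameters of $U_F$. The key of $G$ is defined likewise. A key has at most $d^2+d$ entries, however complicated the sets $\varphi$ and $\psi$ are. This is what makes the next exponents independent of $D$, and hence of $\varepsilon$.

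**Lemma 5.3** *There are $\gamma,\mu\in(0,1]$, depending only on $d$, with the following property. Let $Q\le N^\mu$, and let upper items $\alpha_{xk}$ and lower items $\beta_{ky}$ be given for $1\le x,y\le N$ and $1\le k\le Q$. Blank items, whose values are all $\infty$, are allowed. In expected time $O(N^2Q^{1-\gamma})$ one can find, for all $(x,y)$, an index $k$ that minimizes $f(\alpha_{xk},\beta_{ky})$.*

**Proof:** Take $c$ from Lemma 5.2 for $e=2(d^2+d)$. Put $\kappa=1/(9c+1)$ and $\mu=\kappa/10$. Take $\gamma_0$ from Theorem 5.1, and put $\gamma=\min(\gamma_0,1)/3$ and $S=\lceil Q^\gamma\rceil$. We may assume that $Q$ exceeds a suitable constant.

*Pivots.* Choose each index independently with probability $1/S$. For every $(x,y)$, find the best chosen index $k_0(x,y)$ by trying all of them. If no chosen index has a finite value, put $k_0(x,y)=0$ and give this index the value $\infty$. This takes expected time $O(N^2Q/S)$.

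Call $k$ *better* for $(x,y)$ if its value is strictly smaller than that of $k_0(x,y)$. In the order by value, all better indices precede the first chosen one. So their expected number is at most $S$.

*Factorization.* Fix $k_0$ and $k$. Write $\alpha_{xk}=(F,\varphi)$ and $\beta_{ky}=(G,\psi)$, and let $F_0,G_0$ be the sets of $\alpha_{xk_0},\beta_{k_0y}$. For a position with pivot $k_0$, the index $k$ is better if and only if the following conditions all hold. The third is omitted when $k_0=0$.

1. $(F,G)$ is a candidate and $\tilde a(F,G)\in\varphi$.
2. $(F,G)$ is regular and $\tilde a(F,G)\in\psi$.
3. $(F,G)$ and $(F_0,G_0)$ are regular and $w(F,G)<w(F_0,G_0)$.

Condition 1 says that the key of $G$ lies in a simple set determined by $x$. Condition 2 says that the key of $F$ lies in a simple set determined by $y$. Condition 3 says that the pair of keys of $G$ and $G_0$ lies in a simple set determined by $x$. A blank item is given the empty set and an arbitrary key.

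Apply Lemma 5.2 with $\rho=Q^3$ to each condition. Taking Kronecker products of corresponding rows and of corresponding columns, we express their conjunction as a product of $0/1$ matrices with inner dimension at most $Q^{9c}$. Over all $k_0$ and $k$ there are $O(Q^2\cdot N^2/Q^3)$ exceptional positions. We solve these by trying all indices, in total time $O(N^2)$.

*Counting.* Divide the indices into $S^2$ blocks of size $O(Q/S^2)$. For each $k_0$ and each block, concatenate the factorizations of the indices in the block. Pad them with zeros to inner dimension $E=Q^{9c+1}\le N^{0.1}$. At a nonexceptional position with pivot $k_0$, the product equals the number of better indices in the block. All these matrices are built in expected time $O(N^2)$.

Partition the positions into $O(Q)$ sets, each with a common pivot and with at most $N^2/Q=N^2/E^\kappa$ members. Apply Theorem 5.1 to each set and each block. This takes time
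$$O\big(QS^2N^2/Q^{\gamma_0}\big)=O\big(N^2Q^{1-\gamma}\big).$$

*Scanning.* For each nonexceptional position, try all indices in the blocks with a nonzero count. The expected number of such blocks is at most $S$, so this takes expected time $O(N^2Q/S)$. The best index found, or the pivot if there is none, is the answer. □

Lemma 5.3 is useful when the $Q$ pairs that compete for one output have the same labels. A group may contain many items with one label, or only a few. MatchItems treats the first case within a group and the second case across groups.

**Lemma 5.4** *There is a $\lambda\in(0,1/6]$, depending only on $d$, with the following property. Let $m$ groups of at most $N$ items be given, with labels in $\{0,\dots,N-1\}$. In expected time $O(mN^{2-\lambda}+N^{5/2})$ one can find, for all $(i,j)$, a pair that minimizes $f$ among all upper items with label $i$ and lower items with label $j$ from a common group.*

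**Proof:** Put $Q=\lfloor N^{\mu/2}\rfloor$ and $b=\lceil Q^{\gamma/3}\rceil$. In each group, pack upper items with equal labels into *bundles* of exactly $b$ items, until fewer than $b$ *loose* upper items remain for each label. Do the same with the lower items.

First consider pairs whose upper item is in a bundle. A group has at most $N'=\lceil N/b\rceil$ upper bundles, and $b\le (N')^\mu$. We use Lemma 5.3 with $N'$ rows, $N'$ columns and $b$ indices. A row is a bundle, and a column consists of $b$ copies of one lower item. All lower items of the group are covered by $b$ such calls, at total cost
$$O\big(b\,(N')^2\,b^{1-\gamma}\big)=O\big(N^2b^{-\gamma}\big).$$
Each output belongs to one pair of labels and is compared with the best pair stored for those labels. Pairs whose lower item is in a bundle are symmetric.

It remains to treat pairs of loose items. For every group and all $1\le g,g'\le b$, create an index $k$. Let $\alpha_{ik}$ be the $g$-th loose upper item with label $i$ in that group, and let $\beta_{kj}$ be its $g'$-th loose lower item with label $j$. Missing items are blank. Process the $mb^2$ indices in batches of $Q$ with Lemma 5.3. The cost is
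$$O\big((mb^2/Q+1)\,N^2Q^{1-\gamma}\big)=O\big(mN^2Q^{-\gamma/3}+N^{5/2}\big).$$
The lemma follows with $\lambda=\mu\gamma^2/6$. □

This completes the proof of Theorem 2.1.

## 6 Regression without an Intercept

Now let $x_q\in\mathbb R^d$ with $d\ge1$. Let $r_h$ be the minimum, over $\theta\in\mathbb R^d$, of the $h$-th smallest of the numbers $|y_q-\langle\theta,x_q\rangle|$. There are again $d$ parameters, and traversing an arrangement in $\mathbb R^{d+1}$ again gives the profile in time $O(n^{d+1})$.

We use SETH in its randomized form: for every $\varepsilon'>0$ there is a $k$ such that no bounded-error algorithm decides the satisfiability of $k$-CNF formulas with $v$ variables in time $O(2^{(1-\varepsilon')v})$.

**Theorem 6.1** *Fix $d\ge1$ and $\varepsilon>0$. Under SETH, no bounded-error word RAM algorithm computes $r_h$ for all $\lceil n/2\rceil\le h\le n$ in the model without intercept in time $O(n^{d+1-\varepsilon})$. This holds for inputs whose coordinates are fractions of $O(\log n)$-bit integers, with repeated points allowed.*

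We first encode assignments by integer points in such a way that each clause depends on a single linear form.

**Lemma 6.2** *Let $\Phi$ be a $k$-CNF formula with $v$ variables, each occurring in at most $\Delta$ clauses, where $k$ and $\Delta$ are constants. In time $2^{O(\sqrt v)}$ one can compute an integer $M\le2^{v/(d+1)+O(\sqrt v)}$ and, for each clause, a linear form $\ell$ on $\mathbb R^{d+1}$ with positive integer coefficients of size $2^{O(\sqrt v)}$. Each form comes with a set $I_\ell\subseteq\mathbb Z$, with membership testable in polynomial time, such that:*

1. *If $\Phi$ is satisfiable, then some $\xi\in\{0,\dots,M-1\}^{d+1}$ has $\ell(\xi)\in I_\ell$ for all $\ell$.*
2. *If some $\xi\in\mathbb Z^{d+1}$ has $\ell(\xi)\in I_\ell$ for all $\ell$, then $\Phi$ is satisfiable.*

**Proof:** Color the variables greedily with $k\Delta$ colors, so that variables in a common clause get different colors. Put $b=\lceil\sqrt v\,\rceil$, and divide each color class into as few chunks of at most $(d+1)b$ variables as possible. There are at most $v/((d+1)b)+k\Delta$ chunks. Give each chunk its own prime between $2^b$ and $2^{b+1}$, which is possible for large $v$. The product $M$ of these primes has the stated size.

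In a chunk with prime $\pi$, give each variable its own pair $(j,i)$ with $1\le j\le d+1$ and $0\le i<b$. A point $\xi\in\mathbb Z^{d+1}$ assigns to this variable the $i$-th bit of $\xi_j\bmod \pi$. By the Chinese remainder theorem, every assignment arises from some $\xi\in\{0,\dots,M-1\}^{d+1}$.

The variables of a clause have distinct primes $\pi_1,\pi_2,\dots$ and some coordinates $j_1,j_2,\dots$. By the same theorem, we can choose the coefficients of $\ell$ between $1$ and the product of these primes so that
$$\ell(\xi)\equiv\xi_{j_g}\pmod{\pi_g}\qquad\text{for every $g$ and all }\xi\in\mathbb Z^{d+1}.$$
Then $\ell(\xi)$ determines the values of the variables of the clause. Let $I_\ell$ consist of the integers for which these values satisfy it. □

**Proof of Theorem 6.1:** Let $\Phi$ be as in Lemma 6.2, and write $\xi=(\theta,z)\in\mathbb R^d\times\mathbb R$. Add the forms $\theta_j+z$ for $j=1,\dots,d$. Then add one more form, with $z$-coefficient $1$, whose $\theta$-part cancels the sum of the $\theta$-parts of all other forms. For the new forms put $I_\ell=\mathbb Z$.

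We now have $K=O(v)$ forms. Each has a positive integer $z$-coefficient, and their sum is $\sigma z$ for a positive integer $\sigma$. Let $R=M\cdot2^{O(\sqrt v)}$ be an integer bound for all $|\ell|$ on $[0,M]^{d+1}$.

For each form $\ell$ and each integer $i$ with $|i|\le R$, create one *ordinary* halfspace:
$$\ell(\xi)\ge i\quad\text{if } i\in I_\ell,\qquad\qquad \ell(\xi)\ge i+\tfrac12\quad\text{otherwise}.$$
Let $c_\ell(\xi)$ be the number of ordinary halfspaces of $\ell$ that contain $\xi$. If $\ell(\xi)\ge-R$, then
$$c_\ell(\xi)\le \ell(\xi)+R+1,\tag{3}$$
with equality if and only if $\ell(\xi)\in I_\ell$ and $\ell(\xi)\le R$.

For each form, also create $H=K(2R+1)+1$ copies of the *guard* halfspace $\ell(\xi)\ge-R$. Altogether there are
$$n=KH+H-1\le2^{v/(d+1)+O(\sqrt v)}$$
halfspaces. A halfspace $\langle\omega,\theta\rangle+\omega'z\ge\tau$ becomes the data point
$$x=\omega/\omega',\qquad y=2R+\tau/\omega' .$$
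Its coordinates are fractions of $O(\log n)$-bit integers. Its residual at $\theta$ is $2R+(\tau-\langle\omega,\theta\rangle)/\omega'$. This is at most $2R+z$ exactly if $(\theta,z)$ lies in the halfspace, and it is nonnegative for $\theta\in[0,M]^d$.

For $z\in\{0,\dots,M-1\}$ put
$$h(z)=KH+K(R+1)+\sigma z .$$
Since $\sigma z\le KR$, we have $n/2<h(z)\le n$. We claim that
$$\Phi\text{ is satisfiable}\iff r_{h(z)}\le2R+z\ \text{ for some }z\in\{0,\dots,M-1\}.$$

If $\Phi$ is satisfiable, take $\xi=(\theta,z)$ from Lemma 6.2. It lies in all guards, and equality holds in (3) for all forms. So it lies in $h(z)$ halfspaces, and the corresponding residuals belong to $[0,2R+z]$.

Conversely, suppose that $r_{h(z)}\le2R+z$. Then some $\xi=(\theta,z)$ lies in at least $h(z)\ge KH$ halfspaces. A point outside a guard lies in at most $n-H<KH$ of them, so $\xi$ lies in all guards and (3) applies. The right-hand sides of (3) add up to $h(z)-KH$, which forces equality for every form. Hence $\ell(\xi)\in I_\ell$ for all $\ell$. The forms $\theta_j+z$ show that $\xi$ is integral, and Lemma 6.2 shows that $\Phi$ is satisfiable.

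We may assume $\varepsilon\le1$. An algorithm as in the theorem would then decide $\Phi$ in time $2^{(1-\varepsilon/(d+1))v+o(v)}$.

Finally, let an arbitrary $k$-CNF formula be given. For any $\varepsilon'>0$, the sparsification lemma [16] writes it as a disjunction of $2^{\varepsilon'v}$ $k$-CNF formulas with $O(v)$ clauses each, in time $2^{\varepsilon'v}v^{O(1)}$. By branching on the $\varepsilon'v$ most frequent variables, we make every variable occur in $O(1)$ clauses. Take $\varepsilon'=\varepsilon/(4(d+1))$, and repeat each call $O(v)$ times to reduce the error. This decides $k$-SAT in time $2^{(1-\varepsilon/(2(d+1)))v+o(v)}$ for every $k$, which contradicts SETH. □

## 7 Conclusions

For fixed $d\ge2$, the exact LQS estimators for all $h$ can be computed polynomially faster than by treating each $h$ separately. Under SETH, no such improvement exists for regression without an intercept.

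The constant $\delta$ that our proof gives is very small and decreases with $d$. The algorithm is not practical, and it does not keep the linear space of [4]. With an intercept, the best exponent is at most $d+1-\delta$ and, under the affine degeneracy conjecture, at least $d$. Its exact value remains open.
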